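# Short Proofs for Market Share Constraints on Selected Product Classes: Two Approximation Schemes and a Polynomial-Time ½-Approximation under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

We study assortment optimization under the multinomial logit model when the products form disjoint classes and the market share of each class must either be zero or reach a threshold. Zhu, Rusmevichientong and Topaloglu prove three main approximation results for this problem. For randomized assortments, they obtain a fully polynomial-time approximation scheme. For deterministic assortments, they obtain a scheme that loses a factor of $1-\epsilon$ in both the revenue and the thresholds, and a pseudo-polynomial ½-approximation that meets the thresholds exactly. We give short, self-contained proofs of all three results, with running time bounds no larger than the original ones. Each proof guesses the total offered weight and solves one elementary dynamic program, and none of the three depends on another. Our ½-approximation runs in polynomial time, which answers a question in their 2024 manuscript. By their hardness theorem, no larger constant is attainable in polynomial time unless P = NP.

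## 1. Introduction

A retailer pays to keep a vendor in its catalog, and the expense is justified only if the vendor's products attract enough demand. Zhu et al. (2024) model this requirement by giving each class of products a market share threshold that applies only when the class is offered. The retailer may draw the assortment from a distribution, which is the randomized variant, or commit to one assortment, which is the deterministic variant.

Their analysis has several layers. They discretize the no-purchase probability and the share of each class, build a candidate solution for every pair of grid points, and combine the candidates with a fully polynomial-time approximation scheme (FPTAS) for the multiple-choice knapsack problem. In the deterministic variant, each candidate needs a third grid and a two-dimensional dynamic program. Their ½-approximation applies this whole construction to a perturbed instance and also needs a separate FPTAS for one class. In this paper, we show that most of these layers can be removed.

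**Main Contributions:** We prove the three main results of Zhu et al. (2024), which are their Theorems 5.2, 6.3 and 7.1, for the same model and without invoking any outside result.

*Randomized Variant.* We round only the revenues of the classes and keep their weights exact. This gives an FPTAS with no grid on class shares and no external knapsack scheme.

*Controlled Violations.* We measure each preference weight on two scales, one for the total weight and one for the threshold of its class. The second count can stop once the threshold is reached and be forgotten once the class is finished. A single pass over the products therefore replaces the share grid, the revenue grid, the candidates and the step that combines them.

*Exact Thresholds.* We find sets of products that together attain the optimal revenue numerator with at most $3/2$ times the optimal weight. They can be divided into two feasible assortments, and the better one is a ½-approximation. The argument uses neither the scheme with violations nor a special case for one class, and its running time does not depend on the thresholds. Section 9 of Zhu et al. (2024) asks whether any constant factor is attainable in polynomial time.

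Table 1 compares the running times for $n$ products in $K$ classes, with revenues $r_i$, preference weights $v_i$ and smallest threshold $\beta_{\min}$. We write $L=\log(1+nv_{\max})$, $\Lambda=\log\frac{n r_{\max}v_{\max}}{r_{\min}v_{\min}}$ and $\ell=\log\frac1{\beta_{\min}}$, reading the factors $\Lambda$ and $\ell$ as at least one.

| Guarantee | Zhu et al. (2024) | This paper |
|---|---|---|
| Randomized, $1-\epsilon$ | $\frac{K^2n}{\epsilon^2}(K+\frac L\epsilon)\,\ell+n\log n$ | $(n+\frac{K^3}{\epsilon^2})(K+\frac L\epsilon)\,\ell+n\log n$ |
| Deterministic, $1-\epsilon$, thresholds relaxed by $1-\epsilon$ | $\frac{K^2n^3}{\epsilon^4}\Lambda\,(K+\frac L\epsilon)\,\ell$ | $\frac{n^3}{\epsilon^2}(1+\frac L\epsilon)$ |
| Deterministic, ½ | $\frac{K^2n^3}{\beta_{\min}^4}\Lambda\,(K+\frac L{\beta_{\min}})\,\ell$ | $Kn^3\Lambda$ |

**Table 1** Bounds on the number of operations, up to constant factors. Note that $K\le n$.

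**Related Literature:** The closest work is Zhu et al. (2024). We take from it the guess of the no-purchase probability, the critical grid points in Section 3, and the observation that dropping classes helps the remaining ones meet their thresholds. We do not revisit its hardness results, its bounds on the value of randomization or its schemes for special cases. Our comparisons refer to the manuscript of September 29, 2024, and we have not checked them against the journal text.

Our tools are classical. The description of attainable purchase probabilities is due to Topaloglu (2013) and Gallego et al. (2015), and we present it by reweighting assortments, as Deng et al. (2026) do. Revenue rounding goes back to Ibarra and Kim (1975) and Lawler (1979). Desir et al. (2022) round packing and covering constraints in opposite directions, which Zhu et al. (2024) do within one class and we do across all classes at once. Enumerating a few items and completing greedily is an idea of Sahni (1975), and keeping the better part of an overfull solution is a standard knapsack device.

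Among related models, Patel et al. (2020) study knapsack problems with mandatory bounds on the weight of each group. El Housni et al. (2025) and Deng et al. (2026) bound the ratio between the shares of offered products, rather than imposing absolute thresholds on classes.

**Organization:** Section 2 states the problem and two standard facts. Section 3 treats the randomized variant. Sections 4 and 5 treat the deterministic variant with and without violations. Section 6 concludes.

## 2. Problem Formulation and Preliminaries

The set $\mathcal N$ of $n$ products is partitioned into nonempty classes $\mathcal N^1,\dots,\mathcal N^K$. Product $i$ has revenue $r_i>0$ and preference weight $v_i>0$, and class $k$ has threshold $\beta^k\in(0,1]$. We sort each class once by nonincreasing revenue and call this the *revenue order*. For $S\subseteq\mathcal N$, define
$$v(S)=\sum_{i\in S}v_i,\qquad w(S)=\sum_{i\in S}r_iv_i,\qquad R(S)=\frac{w(S)}{1+v(S)}.$$
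We call $v(S)$ the *weight* of $S$, while $R(S)$ is its expected revenue. If the assortment is drawn from a distribution $h$, then product $i$ is purchased with probability $x_i(h)=\sum_{S\ni i}h(S)\,v_i/(1+v(S))$. The problem is
$$\mathsf{opt}=\max_h\Big\{\sum_{i\in\mathcal N}r_i\,x_i(h)\;:\;\sum_{i\in\mathcal N^k}x_i(h)\in\{0\}\cup[\beta^k,1]\ \ \forall k\Big\}.\tag{1}$$
The randomized variant allows every distribution, and the deterministic variant allows only point masses. Thus the deterministic variant maximizes $R(S)$ subject to $v(S\cap\mathcal N^k)\ge\beta^k(1+v(S))$ for each class that $S$ meets. Both feasible sets are compact and include offering nothing, so the maximum is attained.

Running times count arithmetic operations, comparisons and roundings. For rational data, all numbers that we compute have length polynomial in the input size and, where it appears, $1/\epsilon$.

The first lemma, which we need only for the randomized variant, says that randomizing amounts to lowering preference weights.

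**Lemma 2.1 (Fractional Weights)** *The vectors $x(h)$ are exactly the vectors $y/(1+\sum_jy_j)$ with $0\le y_i\le v_i$ for all $i$. Given $y$, a corresponding $h$ can be found in $O(n\log n)$ operations, and it is a point mass if $y_i\in\{0,v_i\}$ for all $i$.*

*Proof:* Given $h$, let $x_0=\sum_Sh(S)/(1+v(S))$. Then $0\le x_i(h)\le v_ix_0$ and $x_0+\sum_ix_i(h)=1$, so $y=x(h)/x_0$ works.

Given $y$, let $p$ be the distribution of $\{i:y_i>\tau v_i\}$ for $\tau$ uniform on $(0,1)$, so that $\sum_{S\ni i}p(S)=y_i/v_i$. The numbers $h(S)=p(S)(1+v(S))/(1+\sum_jy_j)$ then sum to one and give $x_i(h)=y_i/(1+\sum_jy_j)$. The support is a chain of at most $n+1$ sets, found by sorting the ratios $y_i/v_i$. It is a single set if all ratios are zero or one. ■

We do not use the framework theorem of Zhu et al. (2024), their Theorem 4.1, but it follows from this lemma. In their notation, their procedure returns by construction a vector $(x_0,x)$ with revenue at least $\alpha(1-\epsilon_3)\,\mathsf{opt}$, class totals that are zero or at least $\beta^k$, and $\sigma=x_0+\sum_ix_i\le1/((1-\epsilon_1)(1-\epsilon_2))$. Taking $y=x/x_0$ gives their distribution and the purchase probabilities $x/\sigma$, which yields their bounds.

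The second lemma is the textbook knapsack recursion.

**Lemma 2.2 (Knapsack Table)** *Consider $K$ nonempty lists with $N$ options in total, each option having a nonnegative integer size and a real value. Given an integer $C\ge1$, in $O(NC)$ operations we can find, for every $c=0,\dots,C$, a most valuable choice of one option per list with total size $c$, if one exists.*

*Proof:* Set $J_0(0)=0$ and $J_0(c)=-\infty$ for $c>0$. Let $J_k(c)$ be the maximum of $J_{k-1}(c-s)+g$ over the options in list $k$ with size $s\le c$ and value $g$, or $-\infty$ if there are none. By induction, $J_k(c)$ is the best value for the first $k$ lists, and the maximizers give the choices. ■

## 3. Revenue Rounding for Randomized Variant

Let $V^k=v(\mathcal N^k)$. For $z\in[0,V^k]$, let $f^k(z)$ be the maximum of $\sum_{i\in\mathcal N^k}r_iy_i$ subject to $\sum_{i\in\mathcal N^k}y_i=z$ and $0\le y_i\le v_i$. Filling the products in revenue order attains the maximum, so $f^k$ is continuous, increasing and piecewise linear. By Lemma 2.1, the randomized variant maximizes $\sum_kf^k(z^k)/(1+\sum_kz^k)$ over $z^k\in[0,V^k]$, where each nonzero $z^k$ must be at least $\beta^k(1+\sum_jz^j)$.

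**Fixing the Denominator:**

For a guess $D\ge1$, consider the problem
$$\Pi(D)=\max\Big\{\sum_kf^k(z^k)\;:\;\sum_kz^k\le D-1,\quad z^k\in\{0\}\cup[\beta^kD,V^k]\ \ \forall k\Big\},\tag{2}$$
where the interval is empty if $\beta^kD>V^k$. Every feasible solution to (2) has denominator at most $D$. It therefore meets the thresholds exactly and earns at least its objective value divided by $D$.

Fix $\delta\in(0,1)$. Let $\mathsf{Grid}$ consist of the powers $1,1+\delta,(1+\delta)^2,\dots$ up to the first one that reaches $1+nv_{\max}$, together with those critical points $V^k/\beta^k$ that are at least one.

**Lemma 3.1 (Good Denominator)** *Some $D\in\mathsf{Grid}$ satisfies $\Pi(D)/D\ge\mathsf{opt}/(1+\delta)$.*

*Proof:* Let $\widehat z$ be optimal for the randomized variant, with denominator $\widehat D=1+\sum_k\widehat z^k$. Let $D$ be the smallest grid point with $D\ge\widehat D$, so $D\le(1+\delta)\widehat D$. Set $z^k=\max\{\widehat z^k,\beta^kD\}$ if $\widehat z^k>0$, and $z^k=0$ otherwise.

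If $\widehat z^k>0$, then $\beta^k\widehat D\le\widehat z^k\le V^k$. Hence $V^k/\beta^k$ is a grid point no smaller than $\widehat D$, which gives $\beta^kD\le V^k$ and $z^k\in[\beta^kD,V^k]$. Also $z^k\le(D/\widehat D)\,\widehat z^k$, so $\sum_kz^k\le(D/\widehat D)(\widehat D-1)\le D-1$. Thus $z$ is feasible for (2). Since $z\ge\widehat z$, we get $\Pi(D)\ge\widehat D\,\mathsf{opt}\ge D\,\mathsf{opt}/(1+\delta)$. ■

It remains to solve (2) approximately. Its feasible solutions have at most $m=\min\{K,1/\beta_{\min}\}$ nonzero entries, since each such entry is at least $\beta_{\min}D$.

**Theorem 3.2 (Randomized Assortments)** *For every $\epsilon\in(0,1)$, a feasible solution to the randomized variant of (1) with expected revenue at least $(1-\epsilon)\,\mathsf{opt}$ can be computed in*
$$O\Big(\Big(n+\frac{K^3}{\epsilon^2}\Big)\Big(K+\frac{\log(1+nv_{\max})}{\epsilon}\Big)\log(2m)+n\log n\Big)$$
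*operations.*

*Proof:* Set $\delta=\epsilon/2$ and $q=\lceil K/\delta\rceil$, and fix $D\in\mathsf{Grid}$. Let $M$ be the best value of (2) with at most one nonzero entry, found by testing $z^k=\min\{V^k,D-1\}$ for each $k$. Then $M\le\Pi(D)\le mM$. If $M=0$, the zero solution is optimal for (2). Otherwise, try each $U=2^jM$ with integer $0\le j\le\log_2m$, and set $u=U/q$.

For $s=0,\dots,2q$, find the smallest $z\in\{0\}\cup[\beta^kD,V^k]$ with $f^k(z)\ge su$. If it exists, put it in list $k$ with size $s$ and value $-z$. Lemma 2.2 with $C=2q$ gives the lightest choice for each total size. Among those of weight at most $D-1$, which include the zero solution, keep the one of largest size. It is feasible for (2).

One trial has $U\le\Pi(D)<2U$. In that trial, take an optimal solution $z$ to (2) and the options of sizes $\lfloor f^k(z^k)/u\rfloor$. Their total weight is at most $\sum_kz^k\le D-1$, and their total size lies between $\Pi(D)/u-K$ and $2q$. The solution that we keep therefore has objective value at least $\Pi(D)-Ku\ge(1-\delta)\Pi(D)$.

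By Lemma 3.1, the solution with the largest expected revenue over all $D$ and $U$ earns at least $\frac{1-\delta}{1+\delta}\mathsf{opt}\ge(1-\epsilon)\,\mathsf{opt}$. Lemma 2.1 converts it to a distribution.

Each trial takes $O(n+Kq)$ operations for the lists, by one scan of each $f^k$, and $O(Kq^2)$ for the table. There are $O(|\mathsf{Grid}|\log(2m))$ trials. Sorting and the final conversion take $O(n\log n)$. ■

## 4. One Dynamic Program for Controlled Violations in Deterministic Variant

Given $\epsilon\in(0,1)$, set $\delta=\epsilon/3$ and $q=\lceil n/\delta\rceil$. For a guess $D\ge1$ of the denominator, round the weight of each product $i\in\mathcal N^k$ on two scales:
$$a_i=\Big\lfloor\frac{q\,v_i}{D}\Big\rfloor,\qquad b_i=\Big\lceil\frac{q\,v_i}{\beta^kD}\Big\rceil.$$
Writing $a(S)$ and $b(S)$ for the sums over $S$, consider the problem
$$\max_{S\subseteq\mathcal N}\Big\{w(S)\;:\;a(S)\le q\Big(1+\delta-\frac1D\Big),\quad b(S\cap\mathcal N^k)\in\{0\}\cup[q,\infty)\ \ \forall k\Big\}.\tag{3}$$
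The empty set is feasible. Although (3) has $K+1$ constraints, the classes are disjoint, so we need to track only two constraints at a time.

**Lemma 4.1 (Single Pass)** *Problem (3) can be solved exactly in $O(nq^2)$ operations.*

*Proof:* Process the products class by class, starting from the state $(a,b)=(0,0)$. Skipping product $i$ leaves the state unchanged. Taking it earns $r_iv_i$ and leads to $(a+a_i,\min\{q,b+b_i\})$, which is allowed only if $a+a_i\le q(1+\delta-1/D)$. At the end of each class, require $b\in\{0,q\}$ and reset $b$ to zero.

The complete paths in this acyclic graph correspond to the feasible sets of (3), and the path for $S$ earns $w(S)$. The states are integer pairs with $0\le a\le2q$ and $0\le b\le q$. Hence the graph has $O(nq^2)$ nodes and arcs, and one forward pass finds a path of largest earnings. ■

**Theorem 4.2 (Deterministic Assortments with Small Violations)** *Consider the deterministic variant of (1). For every $\epsilon\in(0,1)$, we can compute an assortment with expected revenue at least $(1-\epsilon)\,\mathsf{opt}$, in which the market share of each class $k$ is zero or at least $(1-\epsilon)\beta^k$, in*
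$$O\Big(\frac{n^3}{\epsilon^2}\Big(1+\frac{\log(1+nv_{\max})}{\epsilon}\Big)\Big)$$
*operations.*

*Proof:* Solve (3) for each $D=(1+\delta)^j\le1+nv_{\max}$ with integer $j\ge0$, and return the solution with the largest expected revenue. Lemma 4.1 gives the running time.

Let $S$ be feasible for (3) under any guess $D$. We have $v_i\le(a_i+1)D/q$ and, for $i\in\mathcal N^k$, $v_i\ge(b_i-1)\beta^kD/q$. Because every $b_i$ is positive, each class $k$ that $S$ meets has $b(S\cap\mathcal N^k)\ge q$. Summing and using $n/q\le\delta$, we obtain
$$1+v(S)\le(1+2\delta)D,\qquad v(S\cap\mathcal N^k)\ge(1-\delta)\beta^kD\quad\text{for each such }k.\tag{4}$$
The share of such a class is thus at least $\frac{1-\delta}{1+2\delta}\beta^k\ge(1-\epsilon)\beta^k$.

Now let $\widehat S$ be an optimal assortment and take a guess with $D\le1+v(\widehat S)\le(1+\delta)D$. Then $a(\widehat S)\le q\,v(\widehat S)/D\le q(1+\delta-1/D)$. Each class that $\widehat S$ meets has $v(\widehat S\cap\mathcal N^k)\ge\beta^kD$, and so $b(\widehat S\cap\mathcal N^k)\ge q$. Hence $\widehat S$ is feasible for (3). By (4), the solution $S$ computed for this guess satisfies
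$$R(S)\ge\frac{w(\widehat S)}{(1+2\delta)D}\ge\frac{\mathsf{opt}}{1+2\delta}\ge(1-\epsilon)\,\mathsf{opt}.\qquad■$$

## 5. Half-Approximation in Polynomial Time for Deterministic Variant

To meet the thresholds exactly, we replace the optimal set in each class by one for which neither $v$ nor $w$ is smaller. The total weight grows, and we correct this by dividing the classes between two assortments.

**Dominating Sets in One Class:**

Fix a class $k$ and a target $z>0$. Call a product in the class *heavy* if $v_i>z/3$ and *light* otherwise. Let $\mathcal F^k(z)$ be the family of sets of weight at most $4z/3$ that consist of at most two heavy products and an initial segment, possibly empty, of the light products in revenue order. With running sums, we can evaluate $v$ and $w$ on all of these sets in $O(|\mathcal N^k|^3)$ operations.

**Lemma 5.1 (Domination)** *For every $T\subseteq\mathcal N^k$ with $v(T)\le z$, some $P\in\mathcal F^k(z)$ satisfies $v(P)\ge v(T)$ and $w(P)\ge w(T)$.*

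*Proof:* The set $T$ has at most two heavy products. Starting from these, add light products in revenue order as long as the weight is below $z$ and one remains. The resulting set $P$ weighs at most $4z/3$, so it belongs to $\mathcal F^k(z)$.

If all light products were added, then $P\supseteq T$ and we are done. Otherwise $v(P)\ge z\ge v(T)$. Let $r$ be the revenue of the first light product not added. Both $P\setminus T$ and $T\setminus P$ contain only light products, so the revenue order gives
$$w(P\setminus T)\ge r\,v(P\setminus T)\ge r\,v(T\setminus P)\ge w(T\setminus P).\qquad■$$

**Splitting into Two Assortments:**

Let $Z>0$ be a guess of the optimal weight. Call $P\subseteq\mathcal N^k$ a *block* if
$$\frac{v(P)}{1+\max\{Z,v(P)\}}\ge\beta^k.\tag{5}$$
In words, a block meets its threshold both when offered alone and within any assortment of weight at most $Z$. The left side of (5) increases with $v(P)$, so any subset of the class that weighs at least as much as a block is also a block.

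**Lemma 5.2 (Splitting)** *Blocks from distinct classes with total weight at most $3Z/2$ can be divided into two feasible assortments, possibly empty.*

*Proof:* Go through the blocks by nonincreasing weight, adding them to $S_1$ as long as $v(S_1)<Z/2$. Put any remaining blocks in $S_2$, so $v(S_2)\le Z$.

If $S_1$ has two or more blocks, then the blocks before its last weigh less than $Z/2$ together. The last is no heavier than the first, so $v(S_1)<Z$. In every case, each block $P$ in $S_j$ satisfies $v(S_j)\le\max\{Z,v(P)\}$, and (5) shows that $S_j$ is feasible. ■

**Theorem 5.3 (Deterministic Assortments without Violations)** *A feasible assortment for the deterministic variant of (1) with expected revenue at least $\frac12\mathsf{opt}$ can be computed in $O\big(Kn^3\log\frac{2nv_{\max}}{v_{\min}}\big)$ operations.*

*Proof:* For each $Z=(17/16)^jv_{\min}\le nv_{\max}$ with integer $j\ge0$, set $u=Z/(16K)$ and build the following lists. List $k$ contains the empty set, with size and value zero. For each $s=1,\dots,18K$, it also contains a block $P\in\mathcal F^k(su)$ maximizing $w(P)$, if there is one, with size $s$ and value $w(P)$.

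Use Lemma 2.2 to find a most valuable choice of total size at most $18K$. The chosen blocks weigh at most $\frac43\cdot18Ku=\frac32Z$ in total, so Lemma 5.2 divides them into feasible assortments $S_1$ and $S_2$. Return the assortment with the largest expected revenue over all guesses.

Let $\widehat S$ be optimal. If it is empty, there is nothing to prove. Otherwise, take a guess with $Z\le v(\widehat S)\le\frac{17}{16}Z$. Each nonempty $T^k=\widehat S\cap\mathcal N^k$ is a block, because $\widehat S$ is feasible and $\max\{Z,v(T^k)\}\le v(\widehat S)$. The sizes $s^k=\lceil v(T^k)/u\rceil$ sum to at most $17K+K=18K$.

For each nonempty $T^k$, Lemma 5.1 gives $P\in\mathcal F^k(s^ku)$ with $v(P)\ge v(T^k)$ and $w(P)\ge w(T^k)$. The first inequality makes $P$ a block. Thus every list $k$ has an option of size $s^k$ and value at least $w(T^k)$, and it follows that
$$w(\widehat S)\le w(S_1)+w(S_2)\le\max\{R(S_1),R(S_2)\}\,\big(2+v(S_1)+v(S_2)\big).$$
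The last factor is at most $2+\frac32Z\le2(1+v(\widehat S))$, so $\max\{R(S_1),R(S_2)\}\ge\frac12\mathsf{opt}$.

For each guess, the lists take $O(K\sum_k|\mathcal N^k|^3)=O(Kn^3)$ operations, and the table and the split take $O(K^3)$. There are $O(\log(2nv_{\max}/v_{\min}))$ guesses. ■

Theorem 2.1 of Zhu et al. (2024) states that, unless P = NP, the deterministic variant has no polynomial-time $\alpha$-approximation for any constant $\alpha>\frac12$. The factor in Theorem 5.3 is therefore the best possible under that assumption.

## 6. Conclusions

We proved the three main approximation guarantees for market share constraints on offered classes by choosing, in each case, which quantity to keep exact. The randomized variant keeps weights exact and rounds revenues. The deterministic variant keeps revenues exact and absorbs the error in the weights, either through a small violation or through a split into two assortments. Two questions remain. Our proofs rely on the classes being disjoint, and it would be useful to know what is attainable when they overlap. They also rely on all purchase probabilities sharing one denominator, so other choice models would need additional ideas.
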